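# Magnetic Resonance Fingerprinting on General Trajectories: Recovery without Restricted Isometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magnetic Resonance Fingerprinting (MRF) is commonly performed with spiral or radial readouts, but the compressed sensing guarantee of Davies, Puy, Vandergheynst and Wiaux covers only random echo-planar imaging (EPI). Keeping their instantaneous readout model and their flatness hypothesis, we prove a guarantee for every trajectory that is drawn independently at each readout and covers $k$-space on average. An ordered-subsets form of their algorithm stably recovers each fixed image. The sufficient condition is linear in the undersampling factor, logarithmic in the accuracy, and otherwise independent of the image size.

We also prove that their route, the restricted isometry property, does not extend to spirals. There are Bloch models whose inverse flatness exceeds every power of their entropy and of the logarithm of the image size, and for which every sequence of spiral rotations leaves some image almost invisible. The construction is asymptotic, uses irregular readout times and a wide off-resonance range, and is derived from two-server private information retrieval.

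## 1. Introduction

Magnetic Resonance Fingerprinting [13] estimates tissue parameters from $L$ images, each undersampled by a large factor $p$. Davies, Puy, Vandergheynst and Wiaux [6] gave it a compressed sensing foundation. They modelled each of the $N$ voxels by the cone of Bloch responses, and measured the persistence of the excitation by the *flatness* $\lambda\ge L^{-1/2}$ of that cone. They proved that random EPI has the Restricted Isometry Property (RIP) when $\lambda^{-2}$ exceeds $p^2$ times dimensional and logarithmic factors. Convergence of their iterated projection algorithm, BLIP, then follows from [4].

This theory leaves out the spiral readouts with which MRF was introduced. Under EPI a voxel is aliased with only $p-1$ others, so the problem splits into small groups and a union bound applies. A spiral or a radial spoke couples the whole image. A union bound must then cover exponentially many images using only $L$ random angles, and $L$ is far smaller than $N$. We ask whether flatness still guarantees recovery, and whether it still implies the RIP. The two questions have opposite answers.

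For recovery, we give each iteration of BLIP its own subset of the readouts. For any independently drawn trajectories that cover $k$-space on average, each fixed image in the model is then recovered to relative root mean square error $\varepsilon$ once
$$\lambda^{-2}\ge C\,p\,D\log(1/\varepsilon).$$
Here $D$ is the entropy of a single voxel, which is $O(\log L)$ for Bloch responses at a constant repetition time. The guarantee is stable under Gaussian noise and model error (Theorem 1). Under additional regularity conditions, recovery from noiseless data is exact (Theorem 2).

For the RIP, we construct Bloch cones with $\lambda^{-2}=L^{1-o(1)}$ and $D+\log N=L^{o(1)}$ on which spirals fail, however they are rotated (Theorem 3). Random EPI has the RIP on these same cones. So no condition of the form $\lambda^{-2}\ge \mathrm{poly}(p,D,\log N)$ gives the RIP for spirals. Recovering each image and stably recovering all images at once are separated by a superpolynomial factor.

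To our knowledge, neither question has been settled before. The convergence theory in [9] assumes an embedding property. Stolk and Sbrizzi [16] treat spiral and radial sampling, but derive a first-order error model for the matched filter. The general bound of [2] involves the entropy of the whole model, which here is proportional to $N$. The block sampling results in [1] concern $\ell_1$ recovery of sparse vectors with random signs. The absence of the RIP in wavelet imaging [3] is a different phenomenon, since there particular fixed signals are not recovered.

Our algorithm borrows ordered subsets from tomography [12]. Using fresh samples at each iteration is familiar from the golfing scheme [11] and from sparse Fourier algorithms [15]. The counterexample adapts the private information retrieval protocol of Dvir and Gopi [7], with set systems of the type in [8, 10]. A link between such codes and the failure of uniform laws of large numbers appears in [5].

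In §2 we set out the acquisition model. The algorithm and its guarantees are in §3, and the failure of the RIP is in §4. We close with open questions. The three theorems are proved in the appendices.

## 2. Magnetic Resonance Fingerprinting

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. We put $e(t)=e^{2\pi i t}$, and $\|t\|_{\mathbb T}$ is the distance from $t$ to the nearest integer. The letters $C,c$ denote positive absolute constants.

### 2.1. Pulse excitation and the Bloch response cone

A tissue has parameters $\theta=(T_1,T_2,\delta f)$ with $0<T_{\min}\le T_2\le T_1\le T_{\max}$. Its magnetization starts at $(0,0,1)$ and is rotated by instantaneous pulses. Pulses and readouts occur at multiples of a clock period $\tau$. During one period,
$$m^x+im^y\mapsto e^{-\tau/T_2}e(\delta f\,\tau)\,(m^x+im^y),\qquad 1-m^z\mapsto e^{-\tau/T_1}(1-m^z). \tag{2.1}$$
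The response $B(\theta)\in\mathbb C^L$ lists $m^x+im^y$ at the $L\ge2$ readouts. The sequence lasts $\Lambda\ge L$ periods. With a constant repetition time and readouts midway between pulses, $\Lambda=O(L)$.

The *Bloch cone* consists of the vectors $\rho B(\theta)$, where the density $\rho$ is either nonnegative or complex. Partial volumes are modelled by the closure of the set of sums of $K$ such vectors. An image sequence is a matrix $X\in\mathbb C^{N\times L}$. It lies in the model $\mathcal C^N$ if each row $X_{i,:}$ lies in the cone $\mathcal C$.

**Definition 1.** Let $\mathcal C\subset\mathbb C^L$ be a nonzero closed cone, and let
$$\mathcal S=\{(x-x')/\|x-x'\|:\ x,x'\in\mathcal C,\ x\neq x'\}$$
be its normalized chords. The *flatness* [6] is $\lambda=\sup_{u\in\mathcal S}\|u\|_\infty$. The *entropy* is the least $D\ge\log(3L)$ such that $\mathcal S$ has a $1/L$-net $\mathcal S_0\subset\mathcal S$ with at most $e^D$ points.

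The entropy is small for every excitation.

**Proposition 1.** *The Bloch cone with $K$ tissues per voxel, and every closed subcone of it, has $D\le CK\log\Lambda$.*

*Proof.* By (2.1), the real and imaginary parts of the entries of a chord are polynomials of degree at most $\Lambda+1$ in $10K$ real variables. Normalized chords are themselves chords. Subtract from each of these polynomials each number $j/(2L^2)$ with $j$ an integer and $|j|\le 2L^2$. This gives $O(L^3)$ polynomials, and two normalized chords with the same sign pattern are within $1/L$ of each other.

A family of $s\ge v$ polynomials of degree at most $d$ in $v$ variables has at most $(50ds/v)^v$ sign patterns [14, Theorem 6.2.1]. We repeat polynomials if necessary to have $s\ge v$. Choosing one normalized chord per pattern gives the net. The closures of the pattern classes have the same diameter bound, which deals with closures and subcones. ∎

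### 2.2. Sampling $k$-space

Let $N=n^2$. For an image $f$ on $\{0,\dots,n-1\}^2$ put
$$\hat f(k)=n^{-1}\sum_x f(x)\,e(-k\cdot x/n),\qquad k\in[-n/2,n/2]^2 .$$
The data at the $l$th readout are
$$Y_l=A_lX_{:,l}+\xi_l .$$
The entries of the $\xi_l$ are independent complex Gaussians of variance $\sigma^2$, independent of everything else. Each readout operator $A_l$ comes with a back-projection $W_l$, such as gridding. We put $G_l=W_lA_l$.

**Definition 2.** A *sampling scheme with undersampling factor $p\ge1$ and noise gain $g$* is a sequence of independent random pairs $(A_l,W_l)$ such that
$$\|\mathbb EG_l-\mathrm{Id}\|_{\rm op}\le\tfrac1{20},\qquad \mathbb E\|G_lf\|^2\le p\|f\|^2\quad\text{for all } f,$$
and every row of $W_l$ has squared norm at most $g$. It is *exactly compensated* if, in addition, $\mathbb EG_l=\mathrm{Id}$ and $0\preceq G_l\preceq p\,\mathrm{Id}$.

The last two conditions imply the two displayed ones. The following schemes are exactly compensated.

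1. *Cartesian masks.* Sample $N/p$ grid frequencies so that each is included with probability $1/p$, and take $W_l=pA_l^H$. Then $g=p$. The dependence between frequencies is arbitrary, so this covers random EPI, random lines and gridded spirals.

2. *Non-Cartesian trajectories.* Sample a random finite set $\Omega$, with weights $\omega_k\geq 0$ such that $\mathbb E\sum_{k\in\Omega}\omega_k\delta_k$ is Lebesgue measure on $[-n/2,n/2]^2$. Take $W_l=A_l^H\mathrm{diag}(\omega)$. Parseval's identity gives $\mathbb EG_l=\mathrm{Id}$. By the large sieve inequality, $\|G_l\|_{\rm op}$ is at most $C$ times the largest total weight in a unit square.

   For an Archimedean spiral of pitch $P\ge2$, use a uniformly random rotation. Sample at the radii $\sqrt{P(j+U)/\pi}$, $j\geq0$, with $U$ uniform on $[0,1]$, and keep the points in the square, each with weight $P$. A unit square contains $O(1)$ samples, so $p,g=O(P)$. For one radial spoke with a uniformly random angle, unit spacing and a uniformly random offset, the weights are $\pi|k|$ and $p,g=O(n)$.

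3. *Coil arrays.* Given known sensitivities with $\sum_c|S_c|^2=1$ at each voxel, stack the operators $A_lS_c$ and back-project with $S_c^HW_l$. This replaces $G_l$ by $\sum_cS_c^HG_lS_c$ and preserves all the conditions.

## 3. Compressed Quantitative Imaging on General Trajectories

### 3.1. Reconstruction by ordered subsets

Let $\mathcal P$ replace each row of a matrix by a nearest point of $\mathcal C$, with ties broken measurably. For the Bloch cone this is the matched filter of [13]. As in [6], we assume that it can be computed.

> **Algorithm 1. Ordered-subsets BLIP**
>
> **Given:** the data $Y_l$ and a number of iterations $J$.
>
> **Initialization:** Set $X^{(0)}=0$ and $w_j=\frac1{2J}+2^{\,j-J-2}$ for $j=1,\dots,J$. Independently assign each readout to the subset $I_j$ with probability $w_j$, or to no subset with the remaining probability.
>
> **For** $j=1,\dots,J$:
>
> - *Gradient step.* For $l\in I_j$ set $\tilde X_{:,l}=X^{(j-1)}_{:,l}+w_j^{-1}W_l\big(Y_l-A_lX^{(j-1)}_{:,l}\big)$. For the other $l$ set $\tilde X_{:,l}=X^{(j-1)}_{:,l}$.
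> - *Projection step.* Set $X^{(j)}=\mathcal P(\tilde X)$.
>
> **Return:** $X^{(J)}$.

The weights sum to less than one, and each readout is used at most once. We call the subsets *balanced* if
$$\Big|w_j^{-1}\sum_{l\in I_j}u_l\bar v_l-\langle u,v\rangle\Big|\le\tfrac1{20}\qquad\text{for all } u,v\in\mathcal S\text{ and all } j. \tag{3.1}$$
This condition involves neither the image nor the trajectories. In Appendix A we prove the following.

**Theorem 1 (Recovery on general trajectories).** *Let $\mathcal C$ have flatness $\lambda$ and entropy $D$, and suppose that*
$$\lambda^{-2}\ge C\,p\,D\,J. \tag{3.2}$$
*Then the subsets are balanced with probability at least $1-e^{-D}$. Fix balanced subsets. For every sampling scheme with undersampling factor $p$ and noise gain $g$, and every fixed $X\in\mathbb C^{N\times L}$,*
$$\big(\mathbb E\|X^{(J)}-X\|^2\big)^{1/2}\le 3^{-J}\|X\|+C\,\mathrm{dist}(X,\mathcal C^N)+C\sigma\sqrt{gND}.$$

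The image size is absent from (3.2) because the projection acts on each voxel separately. With fresh readouts, the aliasing seen by one voxel is independent over time. It may be strongly correlated between voxels, and may be focused on a few of them. Neither effect matters, since the expected squared errors of the voxels simply add.

**Remark 1.** Suppose that $\lambda=O(L^{-1/2})$ and the repetition time is constant. Then $L\gtrsim p\log L\,\log(1/\varepsilon)$ noiseless readouts give relative error $\varepsilon$ on the Bloch model. Up to logarithms, and for each fixed image, this is the proportional trade-off between $L$ and $p$ asked for in [6].

For Cartesian schemes it is optimal up to the factor $\log L$. The two images with constant $\theta$ and densities $1\pm\cos(2\pi x_1/n)$ differ at only two frequencies. For $p\geq4$ they give identical data with probability at least $(1-2/p)^L$. Any method therefore needs $L\ge cp\log(1/\varepsilon)$ for small $\varepsilon$.

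**Remark 2.** The theorem does not rest on the responses having low rank. Lemma 5 in Appendix C, applied to the times $1,\dots,\Lambda$, gives Bloch cones that span $\mathbb C^L$ and have $D=O(\log L)$ and $\lambda^2=O(L^{-1}\log^3L)$. For these, (3.2) permits $p$ of order $L/(J\log^4L)$.

### 3.2. Exact recovery

Once the error is small, all the readouts can be reused. Call $X\in\mathcal C^N$ *$r$-regular* if each nonzero row $x$ has $\|x\|>r$ and admits a real subspace $\mathcal T_x\subset\mathbb C^L$ such that
$$\|v\|_\infty\le\lambda\|v\|\quad(v\in\mathcal T_x),\qquad \mathrm{dist}(x'-x,\mathcal T_x)\le\frac{\|x'-x\|}{20p}\quad(x'\in\mathcal C,\ \|x'-x\|\le r).$$
This holds for some $r>0$ whenever $\mathcal C$ is a $C^1$ submanifold near each nonzero row. One takes the tangent space, whose unit vectors are limits of normalized chords. In particular it holds for every image when $\mathcal C$ is the cone of a finite dictionary.

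**Theorem 2 (Exact recovery).** *Let $X$ be a fixed $r$-regular image, observed without noise by an exactly compensated scheme. Let $0<\eta<1$, and suppose that the subsets are fixed and balanced, with*
$$3^J\ge\frac{3p\|X\|}{r\sqrt\eta},\qquad \lambda^{-2}\ge Cp\big(DJ+\log(N/\eta)\big).$$
*After Algorithm 1, set the rows of norm at most $r/2$ permanently to zero. On the other rows continue with BLIP, that is, with the same two steps using all readouts and weight $1$. With probability at least $1-\eta$ the iterates converge to $X$, and each iteration at least halves the error.*

The proof is in Appendix B.

### 3.3. Estimating the parameter maps

An excitation is useful only if it determines the parameters stably from fully sampled data. This requirement already implies flatness. Put
$$d(\theta,\theta')=\min\Big\{1,\ T_{\max}\Big(\big|\tfrac1{T_1}-\tfrac1{T_1'}\big|+\big|\tfrac1{T_2}-\tfrac1{T_2'}\big|+\pi|\delta f-\delta f'|\Big)\Big\},$$
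and measure the parameter error by $\Delta=|\rho-\rho'|+\min(|\rho|,|\rho'|)\,d(\theta,\theta')$.

**Proposition 2.** *Suppose that $\|\rho B(\theta)-\rho'B(\theta')\|^2\ge\mu\Delta^2$ for all densities and all $\theta,\theta'$ in a compact parameter set. Then the corresponding Bloch cone has $\lambda^2\le4/\mu$. If also $\mu\ge CpJ\log\Lambda$, then for each fixed image in the model, Algorithm 1 with balanced subsets gives parameter errors satisfying*
$$\frac1N\sum_i\mathbb E\Delta_i^2\le\frac C\mu\Big(9^{-J}L\max_i|\rho_i|^2+g\sigma^2\log\Lambda\Big).$$

*Proof.* Since $T_2\le T_1$, the Bloch equations preserve the unit ball. Let $y$ be the distance between the magnetizations of two tissues. Pulses leave $y$ unchanged. Between pulses, subtracting the two Bloch equations gives
$$\dot y\le -\frac{y}{T_{\max}}+2\big|\tfrac1{T_1}-\tfrac1{T_1'}\big|+\big|\tfrac1{T_2}-\tfrac1{T_2'}\big|+2\pi|\delta f-\delta f'| .$$
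As $y(0)=0$ and $y\le2$, we have $y\le2d(\theta,\theta')$. Every entry of $\rho B(\theta)-\rho'B(\theta')$ therefore has modulus at most $2\Delta$, so $\lambda^2\le4/\mu$. The error bound follows from Theorem 1, Proposition 1 and $\|X\|^2\le NL\max_i|\rho_i|^2$. ∎

## 4. Spiral Sampling and the Restricted Isometry Property

For a pitch $P\ge2$ put
$$\gamma(k)=\frac{|k|}P-\frac{\arg k}{2\pi}\pmod 1 .$$
The Archimedean spiral with rotation $\vartheta\in\mathbb R/\mathbb Z$ is the curve $\gamma(k)=\vartheta$. A *spiral readout* with this rotation is any operator $Af=(\omega_k^{1/2}\hat f(k))_{k\in\Omega}$, where $\omega_k\ge0$ and $\Omega$ is a finite set of points of the curve in $[-n/2,n/2]^2$. The RIP with constant $\delta$ asks that
$$(1-\delta)\|Z\|^2\le\sum_l\|A_lZ_{:,l}\|^2\le(1+\delta)\|Z\|^2\qquad\text{for all } Z\in\mathcal C^N-\mathcal C^N .$$

**Theorem 3 (No RIP for spirals).** *Fix $P\ge2$, $\eta>0$, $T_{\min}$ and $T_{\max}$. For infinitely many $L$ there are an image size $N$ and a sequence consisting of one $90^\circ$ pulse and $L$ irregularly timed readouts, with the following properties.*

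*(i) The Bloch cone $\mathcal C$, with unrestricted off-resonance, satisfies*
$$\max\{L\lambda^2,\ D,\ \log N\}\le\exp\big(C\sqrt{\log L\,\log\log L}\big).$$

*(ii) For every choice of rotations $\vartheta_1,\dots,\vartheta_L$ there is a nonzero $Z\in\mathcal C^N$, with densities in $\{0,1\}$, such that*
$$\|A_lZ_{:,l}\|\le\eta\,\|A_l\|_{\rm op}\,\|Z_{:,l}\|$$
*for every $l$ and every spiral readout $A_l$ of pitch $P$ and rotation $\vartheta_l$.*

With the weights of §2.2 we have $\|A_l\|_{\rm op}^2\le CP$, so $\delta\ge1-CP\eta^2$ for every outcome of the rotations. Yet by (i), $\lambda^{-2}$ eventually exceeds every fixed power of $PD\log N$. Theorem 1 applies to these cones with room to spare. There is no contradiction, because $Z$ depends on the rotations.

The mechanism is as follows. A spiral superimposes two strips of the image with a relative phase set by the rotation. Off-resonance can give the strips a local spatial frequency that changes between readouts, and this changes which cell of one strip is paired with which cell of the other. For the image to be invisible, each pair must cancel.

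A single cell carries far too little information to know all $L$ rotations. However, it suffices that the two cells paired at time $l$ jointly encode $\vartheta_l$. This is the task of the two servers in a private information retrieval protocol, with the rotations as the database. The details are in Appendix C.

**Remark 3.** The proof of [6, Theorem 1], run with the net of Definition 1, gives random EPI the RIP with probability $1-\eta$ when $\lambda^{-2}\ge C\delta^{-2}p\,(pD+\log(N/\eta))$. The cones of Theorem 3 satisfy this with $p=\lceil P\rceil$ for large $L$. The failure is therefore caused by the trajectory.

**Remark 4.** Nor is it an artefact of off-grid sampling. Assign each Cartesian frequency to the radially nearest of $p$ equally rotated spirals of pitch $p$. Appendix C shows that the resulting masks have $\delta\ge1-p\,(\pi/(\sqrt2p)+\eta)^2$. For $p=16$ and small $\eta$ this is about $0.69$, whereas the convergence condition used in [6] requires $\delta<1/5$.

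**Remark 5.** Theorem 3 limits what can be deduced from flatness and entropy. Its image sizes, timing precision and off-resonance range are far outside clinical values, and it does not show that any existing protocol fails.

## 5. Conclusions and open questions

Flatness guarantees the recovery of each fixed image for independently randomized Cartesian, spiral and radial readouts, at a cost linear in the undersampling factor. The uniform guarantee available for EPI does not carry over to spirals at any polynomial cost. For general trajectories, the property that survives is the independence over time of the aliasing in each voxel.

### 5.1. Open Questions

**Algorithms and orderings.** Does BLIP, started from zero and using every readout in every iteration, satisfy Theorem 1? Can a random excitation replace the random rotations? Our proof needs both fresh readouts and independent trajectories.

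**Constant repetition time.** Do spirals have the RIP on every flat Bloch cone with $\Lambda=O(L)$, under a condition nearly linear in $p$? Theorem 3 uses a much finer clock.

**The size of the gap.** A recent protocol [18] achieves much lower communication than [7]. We do not know whether it can be put in the form of Lemma 4. If so, the bound in Theorem 3(i) would improve accordingly.

## Appendix A. Proof of Theorem 1

For $v\in\mathbb C^L$ put $\|v\|_*=\sup_{u\in\mathcal S}|\langle v,u\rangle|$. For a matrix put $\|V\|_*^2=\sum_i\|V_{i,:}\|_*^2$. Both are seminorms, and
$$\|v\|_*\le\max_{u\in\mathcal S_0}|\langle v,u\rangle|+\|v\|/L. \tag{A.1}$$
We begin with three lemmas.

**Lemma 1.** *If $x\in\mathcal C$ and $x'$ is a nearest point of $\mathcal C$ to $x+v$, then $\|x'-x\|^2\le2\,\mathrm{Re}\langle v,x'-x\rangle$. In particular $\|x'-x\|\le2\|v\|_*$.*

*Proof.* Expand $\|x+v-x'\|^2\le\|v\|^2$, and note that $x'-x$ is a chord. ∎

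**Lemma 2.** *If $v\in\mathbb C^L$ has independent entries of mean zero, then $\mathbb E\|v\|_*^2\le C\lambda^2D\,\mathbb E\|v\|^2$.*

*Proof.* By symmetrization, we may multiply the entries by independent random signs $\epsilon_l$ at the cost of a factor $4$. Given $v$, each sum $\sum_l\epsilon_lv_l\bar u_l$ with $u\in\mathcal S_0$ is subgaussian with variance parameter at most $\lambda^2\|v\|^2$. The maximum of $e^D$ such variables has second moment at most $CD\lambda^2\|v\|^2$. Now use (A.1) and $1/L\le\lambda$. ∎

**Lemma 3.** *If $\lambda^{-2}\ge CDJ$, the subsets are balanced with probability at least $1-e^{-D}$.*

*Proof.* Fix $j$ and $u,v\in\mathcal S_0$. The expression in (3.1) is the sum of the independent centred variables $(w_j^{-1}1_{l\in I_j}-1)u_l\bar v_l$. Since $w_j^{-1}\le2J$, each is bounded by $2J\lambda^2$, and their total variance is at most $2J\lambda^2$. By Bernstein's inequality, the sum exceeds $1/40$ in modulus with probability at most $4\exp(-c/(J\lambda^2))$.

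There are at most $Je^{2D}\le e^{3D}$ triples $(j,u,v)$, so the total failure probability is at most $e^{-D}$. Passing from $\mathcal S_0$ to $\mathcal S$ adds at most $4J/L\le4J\lambda^2\le1/40$. ∎

*Proof of Theorem 1.* Fix balanced subsets and put $\beta=1/20$. Let $X^\circ=\mathcal P(X)$ and $R=X-X^\circ$. Then $\|R\|=\mathrm{dist}(X,\mathcal C^N)$, and $\|X^\circ\|\le\|X\|$ because $\mathcal C$ is a cone.

Consider iteration $j$. Write $I=I_j$, $w=w_j$ and $Z=X^\circ-X^{(j-1)}$, and condition on the readouts and noise in $I_1,\dots,I_{j-1}$. Then $Z$ is fixed, its rows are chords or zero, and the readouts in $I$ keep their original distribution.

Taking $u=v$ in (3.1) shows that every $u\in\mathcal S$ has energy at most $(1+\beta)w$ on $I$. Hence
$$\|Z_{:,I}\|^2\le(1+\beta)w\|Z\|^2,\qquad \|V\|_*^2\le(1+\beta)w\|V\|^2 \tag{A.2}$$
for every $V$ supported on the columns in $I$.

Put $\bar G_l=\mathbb EG_l$ and $\chi_l=w^{-1}1_{l\in I}$. Then $\tilde X-X^\circ=V^1+\dots+V^5$, where
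$$\begin{aligned}
V^1_{:,l}&=(\chi_l-1)Z_{:,l}, & V^2_{:,l}&=\chi_l(\bar G_l-\mathrm{Id})Z_{:,l}, & V^3_{:,l}&=\chi_l\bar G_lR_{:,l},\\
V^4_{:,l}&=\chi_l(G_l-\bar G_l)(Z+R)_{:,l}, & V^5_{:,l}&=\chi_lW_l\xi_l .
\end{aligned}$$
By (3.1) and (A.2),
$$\|V^1\|_*\le\beta\|Z\|,\qquad\|V^2\|_*\le\beta(1+\beta)\|Z\|,\qquad\|V^3\|_*\le Cw^{-1/2}\|R\|.$$

Each row of $V^4$ has independent entries of mean zero. We apply Lemma 2 to each row and add, which needs no independence between rows:
$$\mathbb E\|V^4\|_*^2\le C\lambda^2D\,\mathbb E\|V^4\|^2\le \frac{C\lambda^2Dp}{w^2}\|(Z+R)_{:,I}\|^2\le\beta^2\Big(\|Z\|^2+\frac{\|R\|^2}w\Big).$$
The last step uses (A.2), $w^{-1}\le2J$ and (3.2).

Given the $W_l$, each row of $V^5$ has independent Gaussian entries, supported on $I$, of variance at most $g\sigma^2/w^2$. Its inner product with any $u\in\mathcal S_0$ is Gaussian with variance at most $(1+\beta)g\sigma^2/w$. By (A.1) and $wL\ge1$,
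$$\mathbb E\|V^5\|_*^2\le CNDg\sigma^2/w .$$

Let $\varepsilon_j=(\mathbb E\|X^{(j)}-X^\circ\|^2)^{1/2}$. Since $2\beta(3+\beta)<1/3$, Lemma 1 and Minkowski's inequality give
$$\varepsilon_j\le\tfrac13\varepsilon_{j-1}+Cw_j^{-1/2}\big(\|R\|+\sigma\sqrt{gND}\big).$$
Now $\varepsilon_0\le\|X\|$, and $w_j\ge2^{j-J-2}$ implies $\sum_j3^{j-J}w_j^{-1/2}\le C$. Solving the recursion and using $\|X^{(J)}-X\|\le\|X^{(J)}-X^\circ\|+\|R\|$ proves the theorem. ∎

## Appendix B. Proof of Theorem 2

We use the matrix Chernoff bound [17]. If independent positive semidefinite $d\times d$ matrices have norm at most $b$ and their means sum to the identity, then for $0<\delta<1$ their sum is within $\delta$ of the identity in operator norm, except with probability $2d\exp(-\delta^2/(3b))$.

By Theorem 1 and Markov's inequality, $\|X^{(J)}-X\|\le r/(2p)$ except with probability $\eta/2$. On this event the thresholding retains exactly the nonzero rows of $X$, and does not increase the error.

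Let $\mathcal T$ be the product of the spaces $\mathcal T_x$ over the nonzero rows. Its real dimension is at most $2NL$, and $\|U_{:,l}\|\le\lambda\|U\|$ for $U\in\mathcal T$. The quadratic forms $U\mapsto\langle G_lU_{:,l},U_{:,l}\rangle$ on $\mathcal T$ are independent, nonnegative and at most $p\lambda^2\|U\|^2$. Their means sum to $\|U\|^2$.

Let $\mathcal E$ act on the $l$th column by $\mathrm{Id}-G_l$, so that $\|\mathcal E\|_{\rm op}\le p$. By the Chernoff bound and $D\ge\log(3L)$, except with probability $\eta/2$,
$$|\mathrm{Re}\langle\mathcal EU,U'\rangle|\le\tfrac18\|U\|\,\|U'\|\qquad\text{for all } U,U'\in\mathcal T .$$

Suppose that both events hold. Let $Z$ and $Z'$ be the errors before and after one BLIP iteration, with $\|Z\|\le r/(2p)$. The iteration projects the retained rows of $X+\mathcal EZ$, so Lemma 1 gives
$$\|Z'\|^2\le2\,\mathrm{Re}\langle\mathcal EZ,Z'\rangle .$$
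In particular $\|Z'\|\le2p\|Z\|\le r$. By regularity, both $Z$ and $Z'$ are then within relative distance $1/(20p)$ of $\mathcal T$. Splitting each into its components in $\mathcal T$ and orthogonal to $\mathcal T$ gives
$$\|Z'\|^2\le2\Big(\frac18+\frac{2p}{20p}\Big)\|Z\|\,\|Z'\|\le\tfrac12\|Z\|\,\|Z'\| .$$
The theorem follows by induction. ∎

## Appendix C. Proof of Theorem 3

There are three ingredients: a code for the rotations, a choice of readout times that makes the cone flat, and a pair of strips that cancel on the spiral. The first is a variant of the protocol in [7] in which decoding is linear and produces a phase.

**Lemma 4.** *Let $q$ be prime and let $m\ge2$ be a power of $q$. Put $L_0=\binom{m^3}{m^2-1}$ and $\kappa=\sum_{r<m}\binom{m^3}r$. There are distinct nonzero vectors $\mathbf u_1,\dots,\mathbf u_{L_0}\in\{0,1\}^\kappa$ with the following property. For all integers $\psi_1,\dots,\psi_{L_0}$ there are maps $a,a':\mathbb Z^\kappa\to\mathbb R^\kappa$ such that*
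$$\langle a'(z+\mathbf u_l)-a(z),\mathbf u_l\rangle\equiv\psi_l/q\pmod1\qquad\text{for all } z \text{ and } l .$$

*Proof.* Let $E_1,\dots,E_{L_0}$ be the subsets of $\{1,\dots,m^3\}$ of size $m^2-1$, and put $\nu_{lj}=|E_l\setminus E_j|$. Then $0\le\nu_{lj}<m^2$, and $\nu_{lj}=0$ only for $l=j$.

Index the $\kappa$ coordinates by the subsets $H$ of size less than $m$, and let $\mathbf u_l(H)=1_{H\subset E_l}$. For $r<m$,
$$\sum_{|H|=r}\mathbf u_l(H)\,1_{H\cap E_j=\emptyset}=\binom{\nu_{lj}}r .$$
So any polynomial in $\nu_{lj}$ of degree less than $m$ is the inner product of $\mathbf u_l$ with a vector depending only on $j$. In particular there are $\mathbf v_j\in\mathbb Z^\kappa$ and $\mathbf v'_j\in\mathbb R^\kappa$ with
$$\langle\mathbf u_l,\mathbf v_j\rangle=1-\sum_{r<m}(-1)^r\binom{\nu_{lj}}r,\qquad\langle\mathbf u_l,\mathbf v'_j\rangle=\prod_{i=1}^{m-1}\Big(1-\frac{\nu_{lj}}{im}\Big).$$

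Modulo $q$ we have $(1-x)^m\equiv1-x^m$. The terms of degree less than $m$ in $(1-x)^\nu$ therefore agree, modulo $q$, with those of $(1-x)^{\nu\bmod m}$. Setting $x=1$ shows that $\langle\mathbf u_l,\mathbf v_j\rangle\equiv1\pmod q$ whenever $m\nmid\nu_{lj}$. Thus:

- For $j=l$ we have $\langle\mathbf u_l,\mathbf v_l\rangle=0$ and $\langle\mathbf u_l,\mathbf v'_l\rangle=1$.
- For $j\ne l$, either $\langle\mathbf u_l,\mathbf v_j\rangle\equiv1\pmod q$ or $\langle\mathbf u_l,\mathbf v'_j\rangle=0$.

With $\{\cdot\}$ denoting the fractional part, define
$$a(z)=-\sum_j\psi_j\Big\{\frac{\langle z,\mathbf v_j\rangle+1}q\Big\}\mathbf v'_j,\qquad a'(z)=-\sum_j\psi_j\Big\{\frac{\langle z,\mathbf v_j\rangle}q\Big\}\mathbf v'_j .$$
In $\langle a'(z+\mathbf u_l)-a(z),\mathbf u_l\rangle$ every term with $j\ne l$ vanishes. With $y=\langle z,\mathbf v_l\rangle$, the remaining term is $\psi_l(\{(y+1)/q\}-\{y/q\})\equiv\psi_l/q\pmod 1$. ∎

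The next lemma shows that any set of readout times becomes flat after at most half are discarded. Its counting step is the usual subset-sum argument for dissociated sets.

**Lemma 5.** *Let $\Lambda\ge2$ and $\tau=T_{\min}/\Lambda$. Any set of $L_0$ integers in $[1,\Lambda]$ contains $L\ge L_0/2$ integers $t_l$ with the following property. A $90^\circ$ pulse at time $0$, followed by readouts at the times $t_l\tau$, gives a Bloch cone with $\lambda^2\le CL^{-1}\log^3\Lambda$.*

*Proof.* Let $s=\lceil\log_2\Lambda\rceil+9$. For a set $I$ of times and a real pair $(\phi,\chi)$, put $M=\max_{t\in I}\|\phi t+\chi\|_{\mathbb T}$. Call the pair *spiky* if $M>0$ and fewer than $|I|/(2s)$ times in $I$ have $\|\phi t+\chi\|_{\mathbb T}>M/(4s)$. While a spiky pair exists, choose one and delete those times.

Suppose that this is done $s$ times. Multiply the $i$th pair by the integer $\lfloor1/(2M)\rfloor$, and call the result $(\phi_i,\chi_i)$. If $t^{(i)}$ is a time at which that pair attained its maximum, then
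$$\|\phi_it^{(i)}+\chi_i\|_{\mathbb T}\ge\tfrac14,\qquad\|\phi_it^{(j)}+\chi_i\|_{\mathbb T}\le\tfrac1{8s}\quad(j>i).$$
Take the sums of these pairs over two different subsets of $\{1,\dots,s\}$, and let $j$ be the largest index at which the subsets differ. The difference $(\phi,\chi)$ of the two sums has $\|\phi t^{(j)}+\chi\|_{\mathbb T}>1/8$.

Partition $(\mathbb R/\mathbb Z)^2$ into $256\Lambda$ boxes with sides $1/(16\Lambda)$ and $1/16$. No two of the $2^s$ subset sums can lie in the same box. This contradicts $2^s>256\Lambda$.

The process therefore stops with $L\ge(1-\frac1{2s})^sL_0\ge L_0/2$ times left. As no pair is now spiky,
$$\max_l\|\phi t_l+\chi\|_{\mathbb T}^2\le\frac{32s^3}L\sum_l\|\phi t_l+\chi\|_{\mathbb T}^2\qquad\text{for all real }\phi,\chi. \tag{C.1}$$

Up to a fixed unit factor, $B_l(\theta)=e^{-t_l\tau/T_2}e(\delta f\,\tau t_l)$, which has modulus in $[1/e,1]$. Consider a chord $u=\rho B(\theta)-\rho'B(\theta')$ with $|\rho'|\le|\rho|$. If $|\rho'|\le|\rho|/(2e)$, all $|u_l|$ lie between $|\rho|/(2e)$ and $2|\rho|$, and we are done. Otherwise
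$$u_l=\rho B_l(\theta)\big(1-e^{x_l}e(y_l)\big),$$
where $x_l$ and $y_l$ are real affine functions of $t_l$ and $|x_l|\le3$. Since
$$|1-e^xe(y)|^2=(1-e^x)^2+4e^x\sin^2\pi y,$$
the quantity $|u_l/\rho|^2$ is within absolute constant factors of $\|x_l/6\|_{\mathbb T}^2+\|y_l\|_{\mathbb T}^2$. Applying (C.1) to both terms completes the proof. ∎

We now fix the geometry. Choose a prime $q\ge10/\eta$ and let $m\to\infty$ through the powers of $q$. All $o(1)$ terms refer to this limit, and are uniform in $l$, the rotations and the readouts. Put
$$b=\lceil P\rceil\kappa^2,\qquad Q=b^\kappa,\qquad n=Q^{12},\qquad h=Q^8,\qquad n_0=\lfloor n/P\rfloor .$$
For integers $0\le y<Q$ define the cells of voxels
$$\square_y=[0,h)\times[hy,hy+h),\qquad\square_y'=\square_y+(n_0,0).$$
For large $m$ they form two disjoint strips. Let $z(y)\in\{0,\dots,b-1\}^\kappa$ list the base-$b$ digits of $y$, and let $s_l<Q$ be the integer with $z(s_l)=\mathbf u_l$.

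Put $d_l=(n_0,hs_l)$, and let $k_l$ be an integer point nearest to $\frac n4\,d_l/|d_l|$. Finally, put $U_l=(\mathbf u_l,k_l)\in\{0,\dots,n\}^{\kappa+2}$. None of these objects depends on the rotations.

**Lemma 6.** *For any rotations $\vartheta_1,\dots,\vartheta_{L_0}$ there are vectors $\alpha(x)\in\mathbb R^{\kappa+2}$ with the following property. Let $g_l(x)=e(\langle\alpha(x),U_l\rangle)$ on the two strips and $g_l(x)=0$ elsewhere. Then every spiral readout $A$ with rotation $\vartheta_l$ satisfies*
$$\|Ag_l\|\le\big(\sqrt2\,\pi/q+o(1)\big)\|A\|_{\rm op}\|g_l\| .$$

*Proof.* Choose integers $\psi_l$ with
$$\big\|\psi_l/q-\tfrac12-\vartheta_l+\gamma(k_l)\big\|_{\mathbb T}\le1/q, \tag{C.2}$$
and take $a,a'$ from Lemma 4. Put $\alpha(x)=(a(z(y)),x/n)$ on $\square_y$, and $\alpha(x)=(a'(z(y)),x/n)$ on $\square'_y$. Fix $l$, and let $f$ be the restriction of $g_l$ to the first strip. Then $\|f\|^2=Qh^2$ and $\|g_l\|=\sqrt2\|f\|$.

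*The second strip is nearly a translate of the first.* Suppose that no digit of $y$ equals $b-1$. Then $y+s_l<Q$ and $z(y+s_l)=z(y)+\mathbf u_l$. For $x\in\square_y$, Lemma 4 gives
$$g_l(x+d_l)=e(k_l\cdot d_l/n+\psi_l/q)\,f(x).$$
The other values of $y$ form a fraction at most $\kappa/b\le1/\kappa$. Hence
$$\tilde g=f+e(k_l\cdot d_l/n+\psi_l/q)\,f(\cdot-d_l)$$
satisfies $\|g_l-\tilde g\|\le2\kappa^{-1/2}\|f\|$. It is supported in the image grid, and its Fourier transform is
$$\hat f(k)\,\big[1+e\big(\psi_l/q-(k-k_l)\cdot d_l/n\big)\big]. \tag{C.3}$$

*Samples near $k_l$.* Suppose that $\|k-k_l\|_\infty\le Q^5$. Since $|k_l|=n/4+O(1)$, Taylor expansion gives
$$\gamma(k)-\gamma(k_l)\equiv\frac{(k-k_l)\cdot k_l}{P|k_l|}+O(Q^{10}/n)\pmod1 .$$
Also $|d_l|=n/P+O(1+Ph^2Q^2/n)$, so that $d_l/n=k_l/(P|k_l|)+O(PQ^{-6})$. Together these give
$$(k-k_l)\cdot d_l/n\equiv\gamma(k)-\gamma(k_l)+O(P/Q)\pmod 1. \tag{C.4}$$
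On the spiral $\gamma(k)=\vartheta_l$. By (C.2), the bracket in (C.3) then has modulus at most $2\pi/q+o(1)$. These samples contribute at most $(2\pi/q+o(1))\|A\|_{\rm op}\|f\|$ to $\|A\tilde g\|$.

*The remaining samples.* Write $f(x)=e(k_l\cdot x/n)\varphi(x)$, where $\varphi$ is constant and of modulus one on each cell of the first strip. Let $\mathbf e_1,\mathbf e_2$ be the coordinate vectors. For $1\le j\le Q^7$ put
$$f_{i,j}(x)=e(k_l\cdot x/n)\big(\varphi(x)-\varphi(x-j\mathbf e_i)\big).$$
This function is supported in the grid, has modulus at most $2$, and is nonzero on at most $2Qhj$ voxels. Hence $\|f_{i,j}\|^2\le8\|f\|^2/Q$. Its transform is $\hat f(k)\,(1-e(-j(k-k_l)_i/n))$.

For each remaining sample, some coordinate $t=(k-k_l)_i$ has $Q^5<|t|\le n-Q^5$. Then $|\sin(\pi t/n)|\ge2Q^{-7}$. Summing a geometric series shows that the average of $e(-jt/n)$ over $j$ has modulus at most $1/2$, so the average of $|1-e(-jt/n)|^2$ is at least $1$. Therefore
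$$\sum_{\|k-k_l\|_\infty>Q^5}\omega_k|\hat f(k)|^2\le\sum_{i=1}^2Q^{-7}\sum_{j}\|Af_{i,j}\|^2\le\frac{16}Q\|A\|_{\rm op}^2\|f\|^2 .$$
The bracket in (C.3) has modulus at most $2$, so these samples contribute $o(1)\|A\|_{\rm op}\|f\|$. Adding the three estimates proves the lemma. ∎

It remains to realize the images $g_l$ by off-resonance alone.

*Proof of Theorem 3.* Put $\Xi=n^2$, $\Lambda=\Xi^{\kappa+2}$ and $\tau=T_{\min}/\Lambda$. The integers
$$t_l=\sum_{i=1}^{\kappa+2}U_{l,i}\,\Xi^{\,i-1}$$
are distinct and lie in $[1,\Lambda]$. Keep the $L\ge L_0/2$ of them selected by Lemma 5, and use the excitation of that lemma.

For (i), note that $\log N\le\log\Lambda\le C\kappa^3$ for large $m$. By Lemma 5 and Proposition 1, all three quantities in (i) are at most $C\kappa^9$. Now $\kappa\le m^{3m}$ and $L_0\ge m^{m^2-1}$, so
$$\log\kappa\le3m\log m\le C\sqrt{\log L\,\log\log L}.$$

For (ii), assign arbitrary rotations to the discarded indices and take $\alpha(x)$ from Lemma 6. As the $U_l$ are integer vectors, we may reduce the coordinates of $\alpha(x)$ to $[0,1)$. Put
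$$\phi(x)=\sum_{i=1}^{\kappa+2}\lfloor\Xi\,\alpha_i(x)\rfloor\,\Xi^{-i}.$$
Then $\|\Xi^{i-1}\phi(x)-\alpha_i(x)\|_{\mathbb T}\le1/\Xi$ for each $i$. Hence
$$\|\phi(x)t_l-\langle\alpha(x),U_l\rangle\|_{\mathbb T}\le(\kappa+2)n/\Xi=o(1).$$

Give every voxel of the two strips density $1$, the same relaxation times, and off-resonance $\delta f(x)=\phi(x)/\tau$. Give all other voxels density $0$, and let $Z\in\mathcal C^N$ be the resulting image sequence. Up to a nonzero scalar, $Z_{:,l}$ differs from $g_l$ by a vector of norm $o(1)\|g_l\|$. Since $\sqrt2\pi/q<\eta/2$, Lemma 6 gives (ii) for all large $m$. ∎

For the masks of Remark 4, the samples satisfy only $\|\gamma(k)-\vartheta_l\|_{\mathbb T}\le1/(2p)$. By (C.4) this adds $\pi/p$ to the bound on the bracket in (C.3), and nothing else changes. So (ii) holds with $\pi/(\sqrt2p)+\eta$ in place of $\eta$. The normalized masks have $\|A_l\|_{\rm op}^2=p$, which gives the stated bound on $\delta$.
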